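# Alignment Without Knowing the Noise: Mixup Makes Nonlinear Joint-Embedding Discard Irrelevant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear self-supervised learning (SSL) discards irrelevant noise only when the augmentation is sufficiently aligned with it, and arranging this requires knowledge of the noise. We ask whether the data can supply the alignment. The mixup view $\tilde x+\alpha\tilde x'$ contains a fresh copy of the noise, but it perturbs the signal in the same proportion, which leaves linear joint-embedding exactly on its alignment threshold. We prove that nonlinear encoders break this tie in favor of the signal. For every positive $\alpha\neq1$, every bounded signal, and Gaussian noise of any unknown covariance, all optimal joint-embedding encoders of width at most the signal dimension discard the noise. Linear encoders, equal mixing weights and Euclidean reconstruction all lack this property. For noise with independent log-concave factors, we prove that the largest possible correlation between noise features of two views is $(1+o(1))/(2\alpha)$ as $\alpha\to\infty$, regardless of dimension and magnitude. The constant is sharp, and independence cannot be dropped.

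## 1 Introduction

An SSL method learns what to ignore from its augmentations. Van Assel et al. [1] made this precise for data made of important features and irrelevant Gaussian noise. Their linear models recover the clean solution only if the augmentation injects enough noise of the same kind, however many samples are available. As they point out, the irrelevant components are usually unknown. We study whether that knowledge is needed.

### 1.1 The Noise-aligned approach

The augmentation of [1] adds $\alpha\gamma$ to each sample, where $\gamma$ is a fresh draw of the corruption. Joint-embedding and reconstruction each succeed above a threshold on $\alpha$. The threshold for joint-embedding stays bounded as the noise grows. To use either result, one must be able to sample the corruption. Patil and Wang [2] approximate such samples for pixelwise independent noise, using a pretrained denoiser.

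### 1.2 The Mixup approach

Every other data point already contains a fresh draw of the corruption. This suggests the view $\tilde x+\alpha\tilde x'$, where $\tilde x'$ is another sample. Up to scale this is mixup [3], whose use in contrastive learning was studied by Verma et al. [4].

The difficulty is that $\tilde x'$ also contains a fresh signal. Every linear feature, whether signal or noise, then has correlation

$$\rho:=\frac1{1+\alpha^2}$$

between two views. In the notation of [1], one finds $\alpha_{\rm JE}^2=\alpha^2$, so their condition $\alpha^2>\alpha_{\rm JE}^2$ fails by zero margin for every $\alpha$. The outcome therefore depends entirely on nonlinear features.

### 1.3 Contributions

1. We split the nonlinear joint-embedding problem into a signal part and a noise part, and bound the noise dependence of any nearly optimal encoder (Theorem 3.2).

2. We prove that mixup with any $\alpha\ne1$ removes Gaussian noise of arbitrary covariance and identifies the whole important subspace (Theorem 4.1). Unlike in [1], the noise may overlap with the signal and no matrices need to commute. Polynomial encoders suffice. They are consistent, and they approach the ideal linear encoder as $\alpha\to1$ (Proposition 4.2).

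3. We show that the result needs nonlinearity and unequal weights, and that it fails for Euclidean reconstruction (Proposition 4.3).

4. We prove an asymptotically sharp maximal-correlation inequality for log-concave variables (Theorem 4.4). It extends the guarantee beyond Gaussian noise and replaces the rate $\alpha^{-2}$ of the linear theory by $1/(2\alpha)$.

## 2 Background

**Joint-embedding.** Let $\tilde x\in\mathbb R^d$ be centered, with covariance $C\succ0$. Fix $\alpha>0$. The two views are $s_j=\tilde x+\alpha\tilde x_j'$, where $\tilde x_1',\tilde x_2'$ are independent copies of $\tilde x$, and $s$ denotes a generic view. We study the objective of [1] with centered features:

$$\min_{f=(f_1,\dots,f_m)}\ L(f):=\mathbb E\|f(s_1)-f(s_2)\|^2\quad\text{subject to}\quad \mathbb Ef(s)=0,\ \ \mathbb Ef(s)f(s)^\top=I_m. \tag{SSL-JE}$$

Each $f_j$ is a polynomial of degree at most $q$, or any square-integrable function if $q=\infty$. For finite $q$ we assume that all moments exist.

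Let $H\subset L^2(s)$ be the space of centered admissible features, and put $Tg=\mathbb E[g(s)\mid\tilde x]$. Define the operator $0\preceq K\preceq I$ on $H$ by $\langle g,Kh\rangle=\mathbb E[Tg\,Th]$. Then

$$L(f)=2m-2\sum_j\langle f_j,Kf_j\rangle .$$

This spectral formulation is standard [5].

**Maximal correlation.** For a nonconstant random vector $v$ with an independent copy $v'$, define the squared maximal correlation

$$\Lambda_\alpha(v):=\sup_g\frac{\operatorname{Var}\,\mathbb E[g(v+\alpha v')\mid v]}{\operatorname{Var}\,g(v+\alpha v')}.$$

It is invariant under invertible affine maps of $v$. We use three classical facts.

- **(F1)** If $v$ is Gaussian, then $\Lambda_\alpha(v)=\rho$ [6].
- **(F2)** If $v$ has independent coordinates, then $\Lambda_\alpha(v)=\max_i\Lambda_\alpha(v_i)$ [7].
- **(F3)** If $v$ has finite variance, then $\Lambda_1(v)=1/2$ [8].

The last follows from Hoeffding's decomposition. For centered $g$, put $A(v)=\mathbb E[g(v+v')\mid v]$. Then

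$$\operatorname{Var}g(v+v')=2\operatorname{Var}A(v)+\mathbb E\big(g(v+v')-A(v)-A(v')\big)^2. \tag{1}$$

**Closest earlier work.** Characterizations of the scalar Gaussian law by linear regression are classical [9], and Bryc, Dembo and Kagan [10] give one through the maximal correlation of $X$ and $X+\alpha Y$. Our cumulant calculation is a multivariate form of this idea. Klindt et al. [11] use the special role of Gaussian latents to obtain linear identifiability in SSL.

Finding a non-Gaussian subspace in Gaussian noise is known as non-Gaussian component analysis [12], and it has dedicated algorithms [13, 14]. We do not claim a faster algorithm. Our point is that an ordinary SSL objective solves this problem without whitening or a noise model.

Klartag and Ordentlich [15] bound the maximal correlation for log-concave inputs when the added noise is Gaussian. In Theorem 4.4 the added noise is a copy of the input and may have infinite Fisher information. We know of no earlier bound of this kind.

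## 3 Noise-Aware Spectral Solutions

### 3.1 Data, Noise and Augmentation

Let $\tilde x=x+\gamma$, where $x$ and $\gamma$ are independent and centered. The support of the signal $x$ spans a $k$-dimensional subspace, with $1\le k<d$. Let $Q_1$ be an orthonormal basis of this subspace and $Q_2$ one of its orthogonal complement. We consider two noise models.

- **(G)** The noise is $\mathcal N(0,\Gamma)$, for any $\Gamma$ such that $C\succ0$.
- **(O)** The noise has any law supported on $\operatorname{span}Q_2$.

The setting of [1] satisfies both. Define

$$z=Q_1^\top C^{-1}\tilde x,\qquad w=Q_2^\top\tilde x,$$

and let $s_z,s_w$ be the same linear functions of a view.

**Lemma 3.1.** *In both models, $\tilde x\mapsto(z,w)$ is invertible and $w$ is independent of $(x,z)$.*

Thus $z$ holds all the information that $\tilde x$ has about $x$. Under (O), $z$ is simply $x$ in other coordinates. We call an encoder **clean** if it is almost surely a function of $s_z$.

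### 3.2 Joint-Embedding-Based Self-Supervised Learning

Let $H_c\subset H$ be the space of clean features. Let $\delta_1\ge\delta_2\ge\cdots$ be the max–min values of $K$ on $H_c$, which are its eigenvalues when $q<\infty$. They depend only on $\alpha$, $q$ and the law of $z$ up to invertible linear maps. All proofs are in Appendix A.

**Theorem 3.2.** *The space $H_c$ is invariant under $K$, and $K\preceq\Lambda_\alpha(w)I$ on its orthogonal complement. If $\delta_m>\Lambda_\alpha(w)$, then the infimum of (SSL-JE) is $L^\star=2m-2\sum_{j\le m}\delta_j$, and every feasible $f$ satisfies*

$$\mathbb E\big\|f(s)-\mathbb E[f(s)\mid s_z]\big\|^2\le\frac{L(f)-L^\star}{2\,(\delta_m-\Lambda_\alpha(w))}. \tag{2}$$

*In particular, every optimal encoder is clean.*

With $q=\infty$, inequality (2) applies to any feasible encoder, including a trained network.

## 4 Alignment Requirements Under Mixup

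We first treat Gaussian noise, then compare with other methods, and finally turn to log-concave noise.

### 4.1 Gaussian Noise Requires No Knowledge of Its Covariance

Assume that $\mathbb Ee^{\epsilon\|x\|}<\infty$ for some $\epsilon>0$. Let $\kappa_j(x)$ be the $j$-th cumulant tensor. Define $q_0$ as the least $q\ge2$ for which no nonzero $u\in\operatorname{span}Q_1$ satisfies

$$\kappa_j(x)[u,\cdot,\dots,\cdot]=0\quad\text{for all }3\le j\le q+1 .$$

The solutions $u$ form a decreasing sequence of subspaces. So if $q_0=\infty$, some $u\neq0$ satisfies these equations for every $j\ge3$. The log-moment generating function then splits off a quadratic term, and $u^\top x$ is an independent Gaussian coordinate of $x$. No method could distinguish such a coordinate from noise. We therefore assume $q_0<\infty$. **This holds for every bounded signal.**

**Theorem 4.1 (Joint-Embedding).** *Assume (G). Let $\alpha\ne1$ and $q_0\le q\le\infty$.*

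1. *We have $\delta_k>\rho=\Lambda_\alpha(w)$. Hence (2) holds for every $m\le k$, and every optimal encoder of such width is clean.*
2. *Let $H_+$ be the spectral subspace of $K$ for $(\rho,1]$. Then $H_+\subset H_c$. A linear feature $u^\top s$ is orthogonal to $H_+$ if and only if $Q_1^\top u=0$.*

There is no threshold on $\alpha$, and arbitrarily weak mixing suffices. When (O) also holds, the gap $\delta_k-\rho$ depends on neither $\Gamma$ nor $d$.

The second statement shows that no signal direction is lost. For $q<\infty$ and $m=\dim H_+$, the optimal encoders are the orthonormal bases of $H_+$. The range of $\operatorname{Cov}(s,f(s))$ is then exactly $\operatorname{span}Q_1$. One can read this width from the spectrum, since $\rho$ is known.

**Proposition 4.2 (Polynomial Encoders).** *In the setting of Theorem 4.1, let $q<\infty$ and $m=k$.*

1. *Solve (SSL-JE) for the empirical distribution of $n$ samples. As $n\to\infty$, the $L^2(s)$ distance from its solutions to the set of population solutions tends to zero almost surely. If (O) also holds, the law of this distance at each $n$ does not depend on $\Gamma$.*
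2. *Suppose that $z$ has a density. For $\alpha\neq1$ close enough to $1$, we have $\dim H_+=k$, and every optimal encoder satisfies*
$$f(s)=\sqrt\rho\;U\operatorname{Cov}(z)^{-1/2}s_z+O(|\alpha-1|)$$
*in $L^2(s)$ for some orthogonal $U$. The constants depend only on $q$ and the law of $z$.*

In the setting of [1], this leading term is their linear solution on *uncorrupted* data. A vanishing amount of nonlinearity is enough to select it.

### 4.2 Comparison with Linear and Reconstruction-Based Methods

For reconstruction we minimize $\mathbb E\|\tilde x-Df(s)\|^2$ over all encoders $f$ of width $k$ and all linear decoders $D$.

**Proposition 4.3.** *Assume (G).*

1. *If $q=1$ or $\alpha=1$, every feasible linear encoder is optimal for (SSL-JE), including those that read noise.*
2. *If (O) also holds and $\lambda_{\max}(\Gamma)>(1+\alpha^2)\lambda_{\min}(\operatorname{Cov}Q_1^\top x)$, no clean encoder is optimal for reconstruction.*
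3. *Replace mixup by additive noise $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ is not a multiple of $C$. There is an instance of (G) with covariance $C$ and $q_0=2$ for which no clean encoder is optimal for (SSL-JE) with $m=k$ and $q=\infty$.*

The third statement shows that a Gaussian augmentation meant to work for every signal must copy the covariance of mixup. The failure in the second comes from the Euclidean metric on the input, which joint-embedding never uses.

### 4.3 Log-Concave Noise Requires Strong Mixing

Non-Gaussian noise can have nonlinear features whose correlation exceeds $\rho$. The next theorem says how large that correlation can be.

**Theorem 4.4 (Log-Concave Noise).** *Let $w$ be an invertible linear image of a vector with independent coordinates, each having a log-concave density. For every $\alpha\ge1$,*

$$\frac1{1+\alpha^2}\le\Lambda_\alpha(w)\le\min\left\{\frac12,\ \left(\frac1{\sqrt{2\alpha}}+\frac2\alpha\right)^2\right\}.$$

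*Uniform coordinates give $\Lambda_\alpha(w)=1/(2\alpha)$. Hence $\sup_w\Lambda_\alpha(w)=(1+o(1))/(2\alpha)$ as $\alpha\to\infty$.*

To push the noise correlation below a small level $\delta$, Gaussian noise needs $\alpha\sim\delta^{-1/2}$. The worst noise in Theorem 4.4 needs $\alpha\sim1/(2\delta)$. Neither depends on the magnitude or dimension of the noise.

Strong mixing also affects the signal, but some signals keep their correlation.

**Corollary 4.5.** *Assume (O), with $w$ as in Theorem 4.4 and $q=\infty$. Suppose that the support of $x$ has diameter $R$ and contains an atom of mass $p_0$ at distance $\Delta>0$ from the rest of the support. If*

$$\alpha>\max\left\{R/\Delta,\ \big((2p_0)^{-1/2}+2\sqrt2\big)^2\right\},$$

*then (2) holds for every $m\le k$, and every optimal encoder of such width is clean.*

> **Key takeaway.** With a nonlinear joint-embedding encoder, other samples can replace a noise model. Any unequal mixing weights remove Gaussian noise. Strong mixing removes independent log-concave noise, provided that the signal keeps its correlation between views.

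## 5 Exact Examples

### 5.1 A Uniform Signal

Let $k=1$ and $q=\infty$. Take a uniform signal of unit variance, and Gaussian noise of variance $\lambda$ in an orthogonal direction. For $\alpha\ge1$, Appendix A.6 gives

$$\delta_1=\operatorname{Var}\mathbb E[z\mid s_z]=\frac1{2\alpha},\qquad \delta_1-\rho=\frac{(\alpha-1)^2}{2\alpha(1+\alpha^2)}.$$

Reconstruction compares $1/(2\alpha)$ with $\rho\lambda$, whereas joint-embedding compares it with $\rho$.

| $\alpha$ | Signal correlation | Noise correlation | Reconstruction is clean for | Joint-embedding is clean for |
|---|---|---|---|---|
| 1 | $1/2$ | $1/2$ | $\lambda<1$ | tie for every $\lambda$ |
| 2 | $1/4$ | $1/5$ | $\lambda<1.25$ | every $\lambda$ |
| 10 | $1/20$ | $1/101$ | $\lambda<5.05$ | every $\lambda$ |

### 5.2 Log-Concave Noise with Dependent Factors

**Proposition 5.1.** *Let $w=(t,y)\in\mathbb R\times\mathbb R^{N-1}$ have the log-concave density proportional to $e^{-t}\mathbf 1\{\|y\|\le t\}$. If $\alpha\to\infty$ and $\alpha=o(\sqrt N)$, then $\liminf\Lambda_\alpha(w)\ge1/2$. A quadratic feature attains this lower bound.*

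Without independence, log-concavity therefore gives no dimension-free decay.

## 6 Conclusion

The need to know the noise in [1] can be removed by changing the encoder and the views together. Mixup gives all linear features the same correlation. Gaussian noise cannot improve on that value, while a non-Gaussian signal improves on it in every direction.

Our results concern a fixed mixing weight and optimal or nearly optimal encoders. They do not cover random weights or training dynamics. We conjecture that the upper bound in Theorem 4.4 can be replaced by exactly $1/(2\alpha)$ for all $\alpha\ge1$. We have proved this only at $\alpha=1$ and to leading order as $\alpha\to\infty$.

---

**Outline of the appendix.** A.1–A.2 prove the spectral splitting. A.3–A.5 treat Gaussian noise. A.6–A.8 treat log-concave noise.

## A Proofs

### A.1 Proof of Lemma 3.1

If $Q_2^\top v=0$, then $v=Q_1a$ for some $a$. Since $Q_1^\top C^{-1}Q_1\succ0$, the further condition $Q_1^\top C^{-1}v=0$ forces $v=0$. This proves invertibility.

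Under (O), $C$ is block diagonal, so $z$ is a function of $x$ and $w$ is a function of $\gamma$.

Under (G), the vectors $w=Q_2^\top\gamma$ and $Q_1^\top C^{-1}\gamma$ are jointly Gaussian. Their covariance is

$$Q_1^\top C^{-1}\Gamma Q_2=Q_1^\top C^{-1}CQ_2=0 .$$

They are therefore independent of each other, and jointly independent of $x$. ∎

### A.2 Proof of Theorem 3.2

Write $\Lambda=\Lambda_\alpha(w)$.

**Splitting.** The pairs $(z,s_z)$ and $(w,s_w)$ are independent. Conditioning on $s_z$ integrates out $s_w$. It preserves $H$, so it is the orthogonal projection onto $H_c$.

Let $g\perp H_c$, and set $g_z(t)=\mathbb E[g(s_z,t)\mid z]$. For almost every $z$, the variable $g_z(s_w)$ has mean zero, and $Tg=\mathbb E[g_z(s_w)\mid z,w]$. Hence $\mathbb E[Tg\mid z]=0$. For clean $h$, the function $Th$ depends only on $z$, so $\langle g,Kh\rangle=0$.

Applying the definition of $\Lambda$ for each fixed $z$, and then Jensen's inequality, gives

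$$\mathbb E(Tg)^2\le\Lambda\,\mathbb Eg_z(s_w)^2\le\Lambda\|g\|^2 .$$

**Nearly optimal encoders.** Let $\bar f=\mathbb E[f\mid s_z]$. Rotate $f$ so that the $\bar f_j$ are orthogonal, with squared norms $1\ge t_1\ge\dots\ge t_m\ge0$. The left side of (2) is $E=\sum_j(1-t_j)$.

By Ky Fan's principle, the supremum of $\sum_{j\le r}\langle e_j,Ke_j\rangle$ over orthonormal clean features is $\sum_{j\le r}\delta_j$. Summation by parts gives $\sum_j\langle\bar f_j,K\bar f_j\rangle\le\sum_jt_j\delta_j$. Therefore

$$\sum_j\langle f_j,Kf_j\rangle\le\sum_jt_j\delta_j+\Lambda E\le\sum_{j\le m}\delta_j-(\delta_m-\Lambda)E .$$

Clean encoders approach the value $\sum_{j\le m}\delta_j$. This identifies $L^\star$ and proves (2). ∎

### A.3 Proof of Theorem 4.1

By (F1), $\Lambda_\alpha(w)=\rho$. Let $B=K-\rho I$, and let $V=\{a^\top s_z:a\in\mathbb R^k\}$ be the space of clean linear features.

**No nonzero element of $V$ is an eigenfunction for $\rho$.** Take $\ell=a^\top s_z$ with $a\ne0$, so that $T\ell=a^\top z$. For $g\in H_c$,

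$$\langle\ell,Bg\rangle=\mathbb E[\zeta\,g(s_z)],\qquad \zeta:=a^\top z-\rho\,a^\top s_z=\rho\,a^\top(\alpha^2z-\alpha z').$$

Since $z$ and $z'$ are independent and identically distributed, the joint cumulant of $\zeta$ with $j-1$ copies of $\xi^\top s_z$ is

$$\rho\,(\alpha^2-\alpha^j)\,\kappa_j(z)[a,\xi,\dots,\xi]. \tag{3}$$

This vanishes for $j=1$ and $j=2$. In particular, $\langle\ell,B\ell'\rangle=0$ for all $\ell,\ell'\in V$.

The vector $z$ is an invertible linear image of $Q_1^\top x$ plus an independent Gaussian vector, which contributes no cumulants of order three or more. So there is a least $j\ge3$ with $\kappa_j(z)[a,\cdot,\dots,\cdot]\ne0$, and $j\le q_0+1$.

All lower-order cumulants in (3) vanish. By the moment–cumulant formula, $\mathbb E[\zeta(\xi^\top s_z)^{j-1}]$ therefore equals (3). Since $\alpha\ne1$, it is nonzero for some $\xi$. The centered version of $(\xi^\top s_z)^{j-1}$ belongs to $H_c$, so $B\ell\ne0$.

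**A $k$-dimensional space above $\rho$.** As $V$ is finite-dimensional, there is $\eta>0$ with $\|B\ell\|\ge\eta\|\ell\|$ on $V$. Put $g=\ell+B\ell\in H_c$. Using $B\ell\perp V$ and $B\succeq-I$, we get

$$\|g\|^2=\|\ell\|^2+\|B\ell\|^2,\qquad \langle g,Bg\rangle=2\|B\ell\|^2+\langle B\ell,B(B\ell)\rangle\ge\|B\ell\|^2 .$$

These features $g$ form a $k$-dimensional space. Hence $\delta_k\ge\rho+\eta^2/(1+\eta^2)$, and Theorem 3.2 gives the first statement.

**No direction is lost.** Theorem 3.2 also gives $H_+\subset H_c$. Suppose that $\ell\in V$ is orthogonal to $H_+$. It then lies in the spectral subspace on which $B\preceq0$. Since $\langle\ell,B\ell\rangle=0$, we get $B\ell=0$, and so $\ell=0$.

Finally, write $u=C^{-1}Q_1a+Q_2b$, so that $u^\top s=a^\top s_z+b^\top s_w$. The second term is orthogonal to $H_c$. Thus $u^\top s\perp H_+$ if and only if $a=0$, which is equivalent to $Q_1^\top u=0$. ∎

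### A.4 Proof of Proposition 4.2

**a) Asymptotic $n\to\infty$.** Identify polynomials that agree on the support of $s$. This support almost surely contains every empirical view $\tilde x_i+\alpha\tilde x_j$. On the resulting finite-dimensional space, the population second-moment form is positive definite.

The coefficients of the empirical loss and constraints are polynomials in empirical moments, so they converge almost surely. Empirical solutions are therefore eventually bounded, and their limit points are feasible. Any population solution can be made empirically feasible by a centering and whitening that tend to the identity. Hence every limit point is optimal.

Under (O), changing $\Gamma$ amounts to an invertible linear change of $w$. This preserves the polynomial class, both optimization problems and the distance between their solutions.

**b) Asymptotic $\alpha\to1$.** Consider polynomials on $\mathbb R^k$ of degree at most $q$, modulo constants. The forms $\operatorname{Var}g(s_z)$ and $\operatorname{Var}Tg$ depend polynomially on $\alpha$. The first is positive definite because $s_z$ has a density.

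At $\alpha=1$, identity (1) shows that their ratio is at most $1/2$. Equality holds exactly when $g(z+z')$ is almost surely a function of $z$ plus a function of $z'$. Since $z$ has a density, this is then a polynomial identity. Taking mixed derivatives gives $\nabla^2g=0$.

Thus $1/2$ is an isolated top eigenvalue, with eigenspace $V$. By finite-dimensional perturbation theory, for $\alpha$ near $1$ we have $\delta_{k+1}<\rho$, and the top $k$-dimensional eigenspace is within $O(|\alpha-1|)$ of $V$. Theorem 4.1 gives $\delta_k>\rho$, so this eigenspace is $H_+$. The orthonormal bases of $V$ are the displayed leading terms. ∎

### A.5 Proof of Proposition 4.3

**Linear encoders and equal weights.** Every linear feature satisfies $\langle\ell,K\ell\rangle=\rho\|\ell\|^2$. This settles $q=1$. For $\alpha=1$, (F3) shows that no feature does better.

**Reconstruction.** Under (G) and (O),

$$\operatorname{Cov}\mathbb E[\tilde x\mid s]=M+\rho\Gamma,\qquad M:=\operatorname{Cov}\mathbb E[x\mid s_z]\preceq\operatorname{Cov}x,$$

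and the two summands act on orthogonal subspaces. A clean encoder explains variance at most $\operatorname{tr}M$. The top $k$ principal components of $\mathbb E[\tilde x\mid s]$ explain the sum of the top $k$ eigenvalues of $M+\rho\Gamma$. The hypothesis gives $\rho\lambda_{\max}(\Gamma)>\lambda_k(M)$, so this sum exceeds $\operatorname{tr}M$.

**Other Gaussian augmentations.** Choose coordinates in which $C=I$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$. Order them so that $\rho_i=(1+\sigma_i^2)^{-1}$ is nondecreasing. Then $\rho_1<\rho_d<1$.

Let the last $d-k$ coordinates be standard Gaussian noise. Let the first $k$ be independent signals, each with density $\phi(t)(1+\epsilon h(t))$, where $\phi$ is the standard normal density. Choose $|h|\le1$ orthogonal in $L^2(\phi)$ to $1,t,t^2$ but not to $t^3$. Then $q_0=2$ for $0<\epsilon<1$.

At $\epsilon=0$, the clean eigenfunctions are products of Hermite polynomials, with eigenvalues $\prod_{i\le k}\rho_i^{n_i}$ for $n\neq0$. Fewer than $k$ of these reach $\rho_d$, so $\delta_k<\rho_d$. Now

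$$1-\frac{\operatorname{Var}Tg}{\operatorname{Var}g}=\frac{\inf_\varphi\mathbb E(g(s)-\varphi(\tilde x))^2}{\inf_c\mathbb E(g(s)-c)^2}.$$

The perturbation changes both infima by factors between $(1-\epsilon)^k$ and $(1+\epsilon)^k$. Hence $\delta_k<\rho_d$ for small $\epsilon>0$. Using $k-1$ clean features and the last noise coordinate then beats every clean encoder. ∎

### A.6 Proof of Theorem 4.4

Linear features give the lower bound. By affine invariance and (F2), it suffices to prove the upper bound in one dimension.

Let $X,Y$ be independent with log-concave density $p$, positive on an open interval $J$ and zero outside its closure. Let $P$ be their distribution function and $\bar P=1-P$. Put $\beta=1/\alpha$, $S=\beta X+Y$ and $Tg(x)=\mathbb Eg(\beta x+Y)$.

**Reduction to monotone features.** The operator $T$ preserves nondecreasing functions. So does its adjoint $f\mapsto\mathbb E[f(X)\mid S]$, because the family $p(s-\beta x)$ has monotone likelihood ratio.

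Let $\Lambda'$ be the supremum of $\|Tg\|^2/\|g\|^2$ over bounded, centered, nondecreasing $g$. Fix such a $g$, with spectral measure $\nu$ for $T^*T$. Applying the definition of $\Lambda'$ to $(T^*T)^ng$ gives

$$\int t^{2n+1}\,d\nu\le\Lambda'\int t^{2n}\,d\nu\qquad\text{for all }n .$$

Hence $\nu$ is supported in $[0,\Lambda']$. These functions $g$ span a dense subspace of the centered square-integrable functions, so $\Lambda_\alpha(X)=\Lambda'$.

Since $S$ has a density, we may further assume by approximation that $g$ is smooth and that $g'\geq0$ has compact support. Normalize so that $\mathbb Eg(S)=0$ and $\mathbb Eg(S)^2=1$, and write $A=Tg$.

**The bound $1/2$.** For $\beta=1$ this is (F3). For $\beta<1$ we use Lehmann's single-crossing argument [16]. Let $\varphi$ be the increasing map for which $\varphi(X+Y)$ has the law of $S$. For $t$ in the interior of the support of $X+Y$, the function

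$$x\mapsto\bar P(\varphi(t)-\beta x)-\bar P(t-x)$$

has mean zero under $p$. It is nonnegative to the left of some point and nonpositive to its right. Its integral against $Ap$ is therefore nonpositive, since $A$ is nondecreasing. Integrating over $t$ against $d(g\circ\varphi)$ and using (F3) gives

$$\operatorname{Var}A(X)=\mathbb E[A(X)g(S)]\le\mathbb E\big[A(X)\,g(\varphi(X+Y))\big]\le\sqrt{\operatorname{Var}A(X)/2}.$$

Thus $\operatorname{Var}A(X)\le1/2$.

**A tangent inequality.** The score $\psi=p'/p$ is nonincreasing. For almost every $x\in J$ and every $y\in J$,

$$p(y)=p(x)+\int_x^y\psi\,dP\le p(x)+\psi(x)\big(P(y)-P(x)\big).$$

Define $c_+=p+\psi\bar P$ and $c_-=p-\psi P$. Letting $y$ approach the ends of $J$ shows that $c_\pm\ge0$. Write $\psi_\pm$ for the positive and negative parts of $\psi$. We obtain

$$Pc_++\bar Pc_-=p,\qquad \psi_-\le p/\bar P,\qquad\psi_+\le p/P, \tag{4}$$

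$$p(y)\le c_+(x)+\psi_-(x)\bar P(y),\qquad p(y)\le c_-(x)+\psi_+(x)P(y). \tag{5}$$

The inequalities (5) also hold for $y$ outside the closure of $J$, where $p(y)=0$.

**A pointwise derivative bound.** Write $g=g_+-g_-$, and set $A_\pm=Tg_\pm$ and $M_\pm=T(g_\pm^2)$. Fix $x$, and put

$$G(y)=g_+(\beta x+y),\qquad r(y)=\min\{p(y),c_+(x)\}.$$

Then $A_+'(x)=\beta\int pG'$ and $M_+'(x)=2\beta\int pGG'$. Since $G$ is nonnegative and nondecreasing,

$$\Big(\int rG'\Big)^2=2\int r(y)G'(y)\int_{-\infty}^y rG'\;dy\le2c_+(x)\int pGG'=\frac{c_+(x)M_+'(x)}\beta .$$

By (5),

$$\int(p-r)G'\le\psi_-(x)\int\bar PG'\le\psi_-(x)A_+(x).$$

Adding the two parts gives $A_+'\le\sqrt{\beta c_+M_+'}+\beta\psi_-A_+$. The reflected argument gives $-A_-'\le\sqrt{\beta c_-|M_-'|}+\beta\psi_+A_-$. Therefore

$$0\le A'\le h+\beta e, \tag{6}$$

where

$$h:=\sqrt{\beta c_+M_+'}+\sqrt{\beta c_-|M_-'|},\qquad e:=\psi_-A_++\psi_+A_- .$$

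**From derivatives to variances.** For a function $v\ge0$ on $J$, let $\mathcal V(v)$ be the standard deviation of a primitive of $v$ evaluated at $X$. Hoeffding's covariance formula reads

$$\mathcal V(v)^2=\iint c(x,x')v(x)v(x')\,dx\,dx',\qquad c(x,x')=P(x\wedge x')\bar P(x\vee x')\ge0 .$$

So $\mathcal V$ is monotone and subadditive, and (6) gives

$$\sqrt{\operatorname{Var}A(X)}\le\mathcal V(h)+\beta\,\mathcal V(e). \tag{7}$$

**The main term.** We have $\int c(x,x')p(x')\,dx'=P(x)\bar P(x)/2$. Cauchy–Schwarz in the double integral therefore gives

$$\mathcal V(h)^2\le\frac12\int h^2\,\frac{P\bar P}{p}.$$

Cauchy–Schwarz and the identity in (4) also give $h^2\le\beta p\,\big(M_+'/P+|M_-'|/\bar P\big)$. Integrating by parts, and using $M_\pm\ge0$,

$$\mathcal V(h)^2\le\frac\beta2\int_J\big(\bar PM_+'+P|M_-'|\big)\le\frac\beta2\,\mathbb E\big[M_+(X)+M_-(X)\big]=\frac\beta2 .$$

**The error term.** Let $x_0$ be a mode of $p$, possibly an endpoint of $J$. By (4), $e\le A_+p/\bar P$ to the right of $x_0$, and $e\le A_-p/P$ to its left. Hardy's inequality, in its dual form, states that

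$$\int_{u_0}^1\Big(\int_{u_0}^u\frac{a(t)}{1-t}\,dt\Big)^2du\le4\int_{u_0}^1a(t)^2\,dt .$$

Apply it in the variable $u=P(x)$ to the right of $x_0$, and apply its reflection to the left. This gives

$$\mathcal V(e)^2\le\mathbb E\Big(\int_{x_0}^Xe\Big)^2\le4\,\mathbb E\big[A_+(X)^2+A_-(X)^2\big]\le4 .$$

Substituting both estimates in (7) yields $\sqrt{\Lambda_\alpha(X)}\le\sqrt{\beta/2}+2\beta$.

**Sharpness.** Let $X,Y$ be uniform on $[0,1]$. When $X+\alpha Y\in[1,\alpha]$, the conditional law of $X$ is still uniform on $[0,1]$. On each of the two remaining intervals, the joint density is, after a translation, $\beta$ times the joint density for $\alpha=1$. Thus, for every $f$,

$$\operatorname{Var}\mathbb E[f(X)\mid X+\alpha Y]=\beta\operatorname{Var}\mathbb E[f(X)\mid X+Y].$$

Since $T$ and its adjoint have the same norm, (F3) gives $\Lambda_\alpha(X)=\beta/2$. The supremum is attained by linear $f$. ∎

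### A.7 Proof of Corollary 4.5

Let $x_0$ be the atom. The signal part of a view is $v=x+\alpha x'$. For $u\in\operatorname{span}Q_1$, define the clean feature

$$g_u=u^\top(v-\alpha x_0)\,\mathbf 1\{v-\alpha x_0\in\operatorname{supp}x\}.$$

If $x'\ne x_0$, then $v-\alpha x_0$ is at distance at least $\alpha\Delta>R$ from $x$, so it lies outside the support. Hence $g_u=u^\top x\,\mathbf 1\{x'=x_0\}$.

This feature is centered and satisfies $\|Tg_u\|^2=p_0\|g_u\|^2$. These features form a $k$-dimensional space, so $\delta_k\ge p_0$.

The second condition on $\alpha$ implies $2/\sqrt\alpha<2\sqrt{2p_0}$, and therefore

$$\frac1{\sqrt{2\alpha}}+\frac2\alpha<\sqrt{\frac{p_0}\alpha}\,\Big((2p_0)^{-1/2}+2\sqrt2\Big)<\sqrt{p_0}.$$

Theorem 4.4 gives $\Lambda_\alpha(w)<p_0$, and Theorem 3.2 applies. ∎

### A.8 Proof of Proposition 5.1

Here $t$ has the Gamma law of shape $N$, and $y=tU$ with $U$ independent and uniform in the unit ball of $\mathbb R^{N-1}$. Thus $\mathbb Et=N$, $\mathbb Ey=0$ and $\operatorname{Cov}w=NI$.

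Let $F(w)=t^2-\|y\|^2$. Since $1-\|U\|^2$ has the law $\mathrm{Beta}(1,(N-1)/2)$, we have $\mathbb EF(w)^2=8N(N+2)$.

Consider the quadratic feature

$$g=\frac{F(w+\alpha w')}{2\alpha}-\frac N\alpha\,(t+\alpha t').$$

With $\bar t=t-N$ and $\bar t'=t'-N$, it equals, up to an additive constant,

$$N(1-1/\alpha)\,\bar t\;+\;(\bar t\,\bar t'-y^\top y')\;+\;\Big(\frac{F(w)}{2\alpha}+\frac{\alpha F(w')}2\Big).$$

The first term is a function of $w$ with variance $(1-1/\alpha)^2N^3$. The second has conditional mean zero given $w$ and variance $N^3$. The third has $L^2$ norm $O(\alpha N)=o(N^{3/2})$. Hence

$$\frac{\operatorname{Var}\mathbb E[g\mid w]}{\operatorname{Var}g}\longrightarrow\frac12 .\qquad ∎$$
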